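# Connecting the Border Points — An Ultrametric and Its Balanced Similarity Unify DBSCAN, k-Center, k-Means and k-Way Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Beer et al. showed that DBSCAN without border points agrees with k-center and with recursive spectral bisection under the density-connectivity distance. We extend this equivalence to border points, to further objectives, and to spectral clustering in its usual k-way form. From any finite metric dataset and density threshold we build an ultrametric and a doubly stochastic similarity, neither depending on the radius ε. For every ε, the DBSCAN partition is the unique optimum of k-center under the ultrametric, and of k-median, kernel k-means, ratio cut and normalized cut under the similarity. It is also the output of spectral clustering on that similarity with each standard Laplacian. Here noise points count as singleton parts, and each border point joins the cluster that reaches it at the smallest radius.

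We also show where the obvious alternatives fail. For each fixed minPts ≥ 5, k-center under the previously proposed DBSCAN-distance is NP-hard. If a kernel is applied entrywise to an ultrametric, and the unnormalized Laplacian is to recover every level exactly, the best relative eigengap is $n^{-(1/2+o(1))n}$ in the worst case. Our similarity always achieves at least $1/(n-1)$.

## KEYWORDS

clustering, DBSCAN, border points, ultrametrics, graph cuts

## 1 INTRODUCTION

Center-based and spectral clustering are defined through optimization, whereas DBSCAN [9] is defined through a procedure. Beer et al. [3] linked the three with the density-connectivity distance (dc-dist). Their Theorem 4.1 says that a unique optimal k-center solution, whose cost cannot be matched with fewer centers, is a clustering of DBSCAN\*, the variant without border points. Their Proposition 5.1 obtains DBSCAN\* by bisecting with a Laplacian eigenvector until all distances fall below ε. Draganov et al. [8] later solved k-center, k-median and k-means with data-point centers in every ultrametric. Their k-median and k-means optima need not be DBSCAN clusterings.

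This leaves two gaps. First, the equivalences omit border points. Second, spectral clustering normally takes $k$ eigenvectors at once, often of a normalized Laplacian, and is never told ε. We show that in this form it can disagree with DBSCAN\* under a Gaussian kernel of the dc-dist.

Our main result, Theorem 4.2, closes both gaps. We attach each point to the first core point that reaches it, which gives an ultrametric $u$. We then average the random walks "jump to a uniform point of your own ball" over all levels of $u$, which gives a similarity $S$. Both constructions have precedents [4, 6], discussed in Sec. 6. Our contribution is the resulting equivalence and the bounds that explain why it takes this form. Altogether, we:

- prove that DBSCAN with this border rule and singleton noise points coincides, at every ε, with k-center under $u$, and with k-median, kernel k-means, ratio cut, normalized cut and k-way spectral clustering under $S$ (Theorem 4.2).
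- classify k-center under the DBSCAN-distance of [3]: it is polynomial for minPts ≤ 4 and NP-hard for every fixed minPts ≥ 5 (Theorem 3.1).
- show that the spectral relaxation of ratio cut is exact for every $k$ precisely on ultrametric similarities (Theorem 5.2).
- show that, in the worst case over ultrametrics, an entrywise kernel must drop by a factor $\Theta(n)$ at a level to recover it. This holds for unnormalized spectral clustering, and for the row-normalized version with farthest-first rounding (Theorem 5.3).
- find the sharp worst-case exponent of the unnormalized eigengap when an entrywise kernel must recover all levels (Theorem 5.4).

## 2 AN ULTRAMETRIC CAPTURING BORDER POINTS

**Notation.** Let $(X,\delta)$ be a metric space with $n\ge2$ points, and fix minPts $=\mu\in\{1,\dots,n\}$. The *core distance* $\kappa(p)$ is the distance from $p$ to its $\mu$-th nearest point, counting $p$ itself.

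At radius $\varepsilon\ge0$, a point is *core* if $\kappa(p)\le\varepsilon$. Join two core points if they are within distance $\varepsilon$. A *DBSCAN cluster* is a component of this graph together with all points within $\varepsilon$ of it. Its non-core members are *border points*, and points in no cluster are *noise*. Only border points can lie in several clusters.

A *DBSCAN labeling* is a partition of $X$ obtained by giving each border point to one of its clusters and making each noise point a singleton. We write $k$ for the number of clusters and $z$ for the number of noise points.

### 2.1 The Anchored Distance

The dc-dist $d_{dc}$ of [3] is the minimax path distance for the edge lengths $\max\{\delta(p,q),\kappa(p),\kappa(q)\}$, with $d_{dc}(p,p)=0$. It is an ultrametric. Two core points lie in the same component exactly when their dc-dist is at most $\varepsilon$.

**Definition 2.1. Anchored distance.** Let
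$$r(p)=\min_{a\in X}\max\{\delta(p,a),\kappa(a)\},$$
and fix a minimizer $\alpha(p)$, the *anchor* of $p$. For all $p,q$, put
$$\hat u(p,q)=\max\{r(p),\,r(q),\,d_{dc}(\alpha(p),\alpha(q))\}.$$
The *anchored distance* is $u(p,q)=\hat u(p,q)$ for $p\ne q$, with $u(p,p)=0$.

Given $\delta$, all core distances and anchors take $O(n^2)$ operations, as does the dc-dist by Prim's algorithm. Hence so does $u$.

### 2.2 Properties

**Lemma 2.2.** *The function $u$ is an ultrametric, and for every $\varepsilon$ its closed $\varepsilon$-balls form a DBSCAN labeling at radius $\varepsilon$. Every ultrametric with this property equals $u$ for some choice of anchors.*

*Proof.* The strong triangle inequality is inherited from $d_{dc}$. If $r(p)=r(q)=0$, then $p$ and $q$ are their own anchors. Hence $u(p,q)>0$ whenever $p\ne q$.

A point $p$ is noise exactly when $r(p)>\varepsilon$, and then its ball is $\{p\}$. Otherwise $\alpha(p)$ is a core point within $\varepsilon$ of $p$, so $p$ belongs to the cluster of $\alpha(p)$. Two non-noise points satisfy $\hat u\le\varepsilon$ exactly when their anchors lie in one component. The balls are therefore the labeling that gives every non-noise point to the cluster of its anchor.

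Now let $u'$ be any ultrametric with the stated property. At radius $r(p)$, the $u'$-ball of $p$ contains a core point within $\delta$-distance $r(p)$ of $p$. Choose it as $\alpha(p)$. Balls only grow, so $p$ stays with $\alpha(p)$ at all larger radii. Thus $u'$ and $u$ have the same balls at every radius, and they are equal. □

We call this partition the *anchored labeling*. It can differ from the output of a sequential DBSCAN scan, but only on border points shared by several clusters. By the lemma, anchoring is the only way to assign border points so that the labelings are nested.

## 3 DBSCAN AND THE DBSCAN-DISTANCE

Beer et al. treat border points through the *DBSCAN-distance*. For $p\ne q$, $d_{db}(p,q)$ is the least radius at which some DBSCAN cluster contains both points, and $d_{db}(p,p)=0$. The k-center equivalence does not carry over to this distance. Throughout, centers are data points.

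**Theorem 3.1.** *For $\mu\le3$ we have $d_{db}=u$. For $\mu\le4$, k-center under $d_{db}$ is solvable in polynomial time. For every fixed $\mu\ge5$ it is NP-hard, even for 0/1 vectors of unbounded dimension with Euclidean $\delta$. Whenever two clusters share a point at radius $\varepsilon$, fewer than $k+z$ centers achieve cost at most $\varepsilon$.*

*Proof.* The $d_{db}$-ball of radius $\varepsilon$ around a noise point is a singleton. Around any other point it is the union of the clusters containing that point. Every cluster has a core point, which lies in no other cluster. So a center set has cost at most $\varepsilon$ exactly when it contains all noise points and meets every cluster. This gives the last claim.

A non-core point has at most $\mu-2$ other points within $\varepsilon$, so it lies in at most $\mu-2$ clusters. For $\mu\le3$ the clusters are thus disjoint, and $d_{db}=u$ by Lemma 2.2.

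For $\mu\le4$, form a graph on the clusters with one edge for each shared point. Covering its $k$ vertices by edges and single vertices takes exactly $k-\nu$ objects, where $\nu$ is the size of a maximum matching. The least number of centers is therefore $z+k-\nu$, and only $O(n^2)$ radii need testing.

For $\mu\ge5$ we reduce from Exact Cover by 3-Sets [10]: given $3\ell$ elements and a family of triples, do $\ell$ triples cover all elements? Build the incidence graph of elements and triples, and attach $\mu-1$ new leaves to each element. Let $\Delta$ be its maximum degree plus one.

Represent the vertices by 0/1 vectors. Each edge has a coordinate that is 1 at its two ends. Each vertex also gets private coordinates until it has exactly $\Delta$ ones. Squared distances are then $2\Delta-2$ between adjacent vertices and $2\Delta$ between other distinct vertices.

At $\varepsilon=\sqrt{2\Delta-2}$, exactly the elements are core. Each has its own cluster, and there is no noise. A triple lies in the clusters of its three elements, and every other point lies in one cluster. Hence $\ell$ centers achieve cost at most $\varepsilon$ exactly when an exact cover exists. □

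The obstacle is a center placed on a border point. Charging each center its core distance removes it, in the spirit of the q-coverage objective used in [3]. In *k-center with $z$ outliers*, one discards at most $z$ points and assigns the others to at most $k$ centers. The cost of a solution is its largest assignment cost.

**Proposition 3.2.** *Suppose DBSCAN has $k\ge1$ clusters and $z$ noise points at radius $\varepsilon$. Let assigning $p$ to $c$ cost $\max\{d_{db}(p,c),\kappa(c)\}$. Then the solutions of k-center with $z$ outliers that have cost at most $\varepsilon$ induce exactly the DBSCAN labelings, with the discarded points as noise.*

*Proof.* In such a solution every center in use is core, and each retained point lies in the unique cluster of its center. So the $z$ noise points are discarded, and nothing else is. Each of the $k$ clusters needs its own center, so the assignment is a labeling. Conversely, any labeling has cost at most $\varepsilon$ once a core point of each cluster is chosen as its center. □

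## 4 CONNECTING CENTERS, CUTS AND DBSCAN

Let $0=h_0<h_1<\dots<h_m$ be the values of $u$. Let $P_t$ be the partition into closed balls $B(p,h_t)$, and put $K_t=|P_t|$. Then $n=K_0>\dots>K_m=1$, so $m\le n-1$.

For a partition $Q$, let $V_Q\subseteq\mathbb R^X$ be the space of vectors that are constant on its parts. The orthogonal projection $\Pi_Q$ onto $V_Q$ has $(p,q)$-entry $1/|A|$ if $p$ and $q$ lie in the same part $A$, and $0$ otherwise. We write $V_t$ and $\Pi_t$ when $Q=P_t$.

**Definition 4.1. Balanced similarity.**
$$S=\frac1{m+1}\sum_{t=0}^m\Pi_t,\qquad\text{that is,}\qquad S_{pq}=\frac1{m+1}\sum_{t:\,h_t\ge u(p,q)}\frac1{|B(p,h_t)|}.$$

This matrix is symmetric, nonnegative and positive definite, and its rows sum to 1. We keep its diagonal as self-loops.

For any similarity matrix $W$, let $D$ be the diagonal matrix of row sums. Let $L=D-W$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. For $A\subseteq X$, $\mathrm{cut}(A)$ is the weight leaving $A$ and $\mathrm{vol}(A)$ is the sum of its degrees. The *spectral embedding* sends $p$ to row $p$ of the matrix whose columns are the first $K$ orthonormal eigenvectors.

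Now take $W=S$, let $\Phi(p)$ be column $p$ of $S^{1/2}$, and let $\bar\Phi_A$ be the mean of $\Phi$ over $A$. We consider five objectives on partitions $Q$ into $K$ nonempty parts:
$$\mathrm{center}(Q)=\max_{A\in Q}\min_{c\in A}\max_{p\in A}u(p,c),\qquad \mathrm{median}(Q)=\sum_{A\in Q}\min_{c\in A}\sum_{p\in A}(1-S_{pc}),$$
$$\mathrm{means}(Q)=\sum_{A\in Q}\sum_{p\in A}\|\Phi(p)-\bar\Phi_A\|^2,$$
$$\mathrm{RatioCut}(Q)=\sum_{A\in Q}\frac{\mathrm{cut}(A)}{|A|},\qquad \mathrm{NCut}(Q)=\sum_{A\in Q}\frac{\mathrm{cut}(A)}{\mathrm{vol}(A)}.$$

**Theorem 4.2 (Main theorem).** *Fix any dataset, any $\mu$ and any $\varepsilon\ge0$. Let $P$ be the anchored labeling, with $k$ clusters and $z$ noise points, and let $K=k+z$.*

1. *For each of the five objectives, $P$ is the unique optimal partition into $K$ parts.*
2. *For each of the Laplacians $L$, $D^{-1}L$ and $D^{-1/2}LD^{-1/2}$ of $S$, the first $K$ eigenvectors span $V_P$. With or without row normalization, two embedded points coincide if they share a part of $P$, and are nonzero and orthogonal otherwise. If $K<n$, then $\lambda_{K+1}-\lambda_K=\lambda_n/m$.*
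3. *If $k\ge1$, every optimal solution of k-center with $z$ outliers under $\hat u$ discards exactly the noise and groups the other points as $P$ does.*

*Conversely, take any $K\in\{1,\dots,n\}$, and let $t$ be least with $K_t\le K$.*

4. *Every optimum of each of the five objectives refines the DBSCAN labeling $P_t$. The optima of means, RatioCut and NCut are exactly the $K$-part partitions that refine $P_t$ and, if $t\ge1$, are refined by $P_{t-1}$.*

By (2), rounding the embedding with exact k-means or with farthest-first traversal [11] returns $P$.

*Proof.* We begin with (4). Call $Q$ *sandwiched* if it refines $P_t$ and, when $t\ge1$, is refined by $P_{t-1}$. A sandwiched partition with $K$ parts exists. For $t=0$ take $P_0$. Otherwise merge parts of $P_{t-1}$, two at a time, inside parts of $P_t$.

*Center.* We have $\mathrm{center}(Q)\le h_s$ exactly when $Q$ refines $P_s$. This is possible exactly when $K_s\le K$. So the optima are the refinements of $P_t$.

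*Means and cuts.* All degrees are 1, so the standard trace identities [7, 16] read
$$\mathrm{means}(Q)=\operatorname{tr}S-\operatorname{tr}(\Pi_QS),\qquad \mathrm{RatioCut}(Q)=\mathrm{NCut}(Q)=K-\operatorname{tr}(\Pi_QS).$$
All three objectives therefore ask to maximize $\sum_s\operatorname{tr}(\Pi_Q\Pi_s)$.

For an orthonormal basis $e_1,\dots,e_K$ of $V_Q$, we have $\operatorname{tr}(\Pi_Q\Pi_s)=\sum_i\|\Pi_se_i\|^2\le K$, with equality exactly when $V_Q\subseteq V_s$. Symmetrically, the trace is at most $K_s$, with equality exactly when $V_s\subseteq V_Q$. Hence
$$\sum_s\operatorname{tr}(\Pi_Q\Pi_s)\le\sum_s\min\{K,K_s\},$$
with equality exactly for sandwiched $Q$.

*Median.* For centers $c_A\in A$, the cost is $n-\frac1{m+1}\sum_sT_s$, where
$$T_s=\sum_{A\in Q}\frac{|A\cap B(c_A,h_s)|}{|B(c_A,h_s)|}.$$
Each term is at most 1, so $T_s\le K$. The terms belonging to one ball sum to at most 1, so $T_s\le K_s$. A sandwiched partition attains $T_s=\min\{K,K_s\}$ for every $s$, so every optimum does too. The equality $T_t=K_t$ says that each ball of $P_t$ is covered by parts whose centers lie in that ball. Every point then shares a ball with its center, so $Q$ refines $P_t$. This proves (4).

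For (1), we have $P=P_t$ and $K=K_t$ for some $t$. The only refinement of $P_t$ with $K_t$ parts is $P_t$ itself.

For (2), $D=I$ makes all three Laplacians equal to $\frac1{m+1}\sum_s(I-\Pi_s)$. Put $V_{m+1}=\{0\}$. The spaces $V_s$ are strictly nested, and on $V_s\cap V_{s+1}^\perp$ this operator is multiplication by $(m-s)/(m+1)$. That gives the eigenspace and the gap. The Gram matrix of the embedded points is then $\Pi_P$, which gives their geometry.

For (3), discarding the noise and taking one center in each remaining part costs at most $\varepsilon$. In any solution of cost at most $\varepsilon$, each retained point $p$ has $r(p)\le\varepsilon$. So exactly the noise is discarded. Each retained point shares a part of $P$ with its center, so each of the $k$ parts receives exactly one center. □

Parts (1), (2) and (4) use only that $u$ is an ultrametric. With $d_{dc}$ in place of $u$, they hold for DBSCAN\*, with non-core points as singletons and no minimum cluster size. Ties among distances are allowed throughout.

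## 5 ULTRAMETRIC SPECTRAL CLUSTERING WITH ENTRYWISE KERNELS

The balanced similarity depends on ball sizes as well as distances. We now ask what distances alone can achieve.

In this section $u$ is an arbitrary ultrametric on $n$ points. Each such $u$ is both the dc-dist and the anchored distance of a dataset on the line with $\mu=1$. Indeed, order the points so that every ball is contiguous, and place consecutive points at their $u$-distance.

A *kernel* is a non-increasing function $f:[0,\infty)\to[0,\infty)$. It defines $W_{pq}=f(u(p,q))$, including the diagonal. A *node* is a ball $v$ with at least two points. Its *height* $h(v)$ is its diameter, its *children* are its maximal proper sub-balls, and $v^+$ is its parent. We write $f(v)=f(h(v))$ and $f(X^+)=0$. The spectrum of $L$ is known.

**Fact 5.1** ([13]; see [17, Proposition 3.2] for the finite case). *The nonzero vectors that are supported on a node $v$, are constant on its children and sum to zero are eigenvectors of $L$. For any $p\in v$, their eigenvalue is*
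$$\lambda(v)=|v|f(v)+\sum_{q\notin v}W_{pq}=\sum_{\text{nodes }w\supseteq v}|w|\,\bigl(f(w)-f(w^+)\bigr).\tag{1}$$
*These spaces and the constants form an orthogonal decomposition of $\mathbb R^X$.*

In particular, $V_t$ is spanned by the constants and the spaces of the nodes higher than $h_t$.

### 5.1 What the Eigenvectors Optimize

**Theorem 5.2.** *Let $W$ be symmetric and nonnegative. The minimum ratio cut into $K$ parts equals $\lambda_1+\dots+\lambda_K$ for every $K$ if and only if the off-diagonal entries of $W$ are $f(u(p,q))$ for some ultrametric $u$ and kernel $f$.*

*Proof.* We have $\mathrm{RatioCut}(Q)=\operatorname{tr}(\Pi_QL)$. By Ky Fan's principle, $\operatorname{tr}(\Pi L)\ge\lambda_1+\dots+\lambda_K$ for every orthogonal projection $\Pi$ of rank $K$. If $\lambda_K<\lambda_{K+1}$, only the projection onto the first $K$ eigenvectors attains equality.

Suppose $W$ has the stated form. By (1), $\lambda(v)\ge\lambda(v^+)$ for $v\ne X$. So we can list the nodes by non-decreasing eigenvalue with parents before children. Start from $\{X\}$ and process the nodes in this order, splitting off their children one at a time.

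Splitting a part into $A$ and $A'$ enlarges $V_Q$ by the vector $\mathbf 1_A/|A|-\mathbf 1_{A'}/|A'|$, which is orthogonal to the previous $V_Q$. By Fact 5.1 it is an eigenvector of the current node. The constant vector and the $n-1$ splits thus give an eigenbasis in sorted order. After $K-1$ splits, the partition attains Ky Fan's bound.

Conversely, suppose the bound is attained for all $K$. Let $0=\theta_0<\dots<\theta_j$ be the distinct eigenvalues, and let $E_i$ project onto the eigenspaces of $\theta_0,\dots,\theta_i$. The equality case gives $E_i=\Pi_{Q_i}$ for partitions $Q_i$, and these become finer as $i$ grows. Since $L=\sum_{i<j}(\theta_{i+1}-\theta_i)(I-E_i)$,
$$W_{pq}=\sum_{i<j}(\theta_{i+1}-\theta_i)(\Pi_{Q_i})_{pq}\qquad(p\ne q).\tag{2}$$

The indices at which two points share a part form an initial segment. Take distinct $p,q,x$, and assume by symmetry that the segment of $(p,x)$ is contained in that of $(x,q)$. At each index in the former, all three points share a part. So (2) gives $W_{pq}\ge W_{px}\ge\min\{W_{px},W_{xq}\}$. For $M$ larger than all entries, $u(p,q)=M-W_{pq}$ for $p\neq q$ is therefore an ultrametric, and $f(h)=\max\{M-h,0\}$ is a suitable kernel. □

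### 5.2 Recovering One Level

The eigenvectors thus solve ratio cut exactly. However, they split nodes in order of $\lambda(v)$, while DBSCAN splits them in order of height. We now determine how fast the kernel must fall to guarantee agreement at a given level.

By *row-normalized spectral clustering* we mean the following variant of [18]. Embed with $D^{-1/2}LD^{-1/2}$ and scale each row to unit length. Choose $K$ centers by farthest-first traversal, and assign each point to its nearest center.

**Theorem 5.3.** *Let $1\le t<m$, $K=K_t$, $a=f(h_t)>0$ and $b=f(h_{t+1})$.*

1. *If $a>nb/2$, the first $K$ eigenvectors of $L$ span $V_t$.*
2. *If $a\ge10nb$, row-normalized spectral clustering returns $P_t$.*
3. *For every even $n\ge6$ and all $0<b<a<(n/2-1)b$, there are an ultrametric, a level $t$ and a kernel with these values for which both embeddings collapse onto the parts of a $K$-part partition other than $P_t$.*

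*Proof.* For part 1, Eq. (1) gives $\lambda(v)\ge2a$ when $h(v)\le h_t$, and $\lambda(v)\le nb$ otherwise. Part 2 is proved in Appendix A.

For part 3, let $X=\{p,q\}\cup G\cup G'$ with $|G|=|G'|=n/2-1$. Distances are $h_1$ inside each of these three groups, $h_2$ between $G$ and $G'$, and $h_3$ otherwise. Take $t=1$, so $K=3$, and write $c=f(h_3)$. By Eq. (1),
$$\lambda(X)=nc,\qquad\lambda(\{p,q\})=2a+(n-2)c,\qquad\lambda(G\cup G')=(n-2)b+2c.$$
The eigenvalues of $G$ and $G'$ are at least the last of these. Since $2a<(n-2)b$, we can fix $c>0$ so small that the first three eigenvectors of $L$ span $V_Q$, where $Q=\{\{p\},\{q\},G\cup G'\}$.

Degrees are constant on $\{p,q\}$ and on $G\cup G'$. So $V_Q$ and $V_Q^\perp$ are also invariant under $D^{-1/2}LD^{-1/2}$. As $f(0)\to\infty$, the matrix $L$ is unchanged and $f(0)D^{-1/2}LD^{-1/2}\to L$. For large $f(0)$, the first three normalized eigenvectors therefore span $V_Q$ as well. □

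For the Gaussian kernel $e^{-h^2/\sigma^2}$, this locates the worst-case bandwidth threshold up to a factor $1+o(1)$. Both methods succeed when
$$h_{t+1}^2-h_t^2\ge\sigma^2\ln(10n).$$
For even $n\ge6$, both can fail when the left side is below $\sigma^2\ln(n/2-1)$. Only ratios of kernel values matter in part 3, and the required ratios arise by taking $h_1$ large with $h_2^2-h_1^2$ fixed, and $h_3^2-h_2^2$ large.

### 5.3 Recovering All Levels

Call a similarity *faithful* to $u$ if, for every $t\ge1$, its unnormalized Laplacian has $\lambda_{K_t}<\lambda_{K_t+1}$ and its first $K_t$ eigenvectors span $V_t$. Its *margin* is
$$\gamma=\min_{1\le t\le m}\frac{\lambda_{K_t+1}-\lambda_{K_t}}{\lambda_n}.$$

These $m$ gaps sum to at most $\lambda_n$, so $\gamma\le1/m$. The balanced similarity attains this bound on every input, by Theorem 4.2. When $m=n-1$, Eq. (2) also shows that every faithful similarity equals $\sum_{t\ge1}c_t\Pi_t$ off the diagonal, with all $c_t>0$. In that case only the weights in Definition 4.1 were a matter of choice.

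**Theorem 5.4.** *Every ultrametric on $n$ points has a kernel whose similarity is faithful with margin at least $(4\sqrt n)^{-n}$. There are ultrametrics on which every faithful kernel has margin at most $n^{-(1/2-o(1))n}$.*

The proof is in Appendix B. In the hard instance, small and large nodes alternate in height, and each alternation forces the kernel to fall by a factor of nearly $n$.

## 6 RELATED WORK

We discuss the three areas that Theorem 4.2 connects.

### 6.1 Density-Connectivity

The dc-dist, the DBSCAN-distance and the idea of the three-way equivalence are due to Beer et al. [3]. The quantity minimized by an anchor is the reachability distance of OPTICS [1]. Campello et al. [6] note that border objects can be added to the HDBSCAN\* hierarchy, and we do not claim that idea. Lemma 2.2 records the explicit ultrametric and its uniqueness. Hashemian [12] relates diffusion hierarchies to density cluster trees under metastability assumptions. Theorem 4.2 is instead an exact statement about every finite dataset.

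### 6.2 Center-Based Clustering

Draganov et al. [8] solve k-center, k-median and k-means with data-point centers, for all $k$, in sorting time on any ultrametric given as a tree. They also allow positive self-distances, as in our $\hat u$ and $1-S$. Their objectives generally yield hierarchies different from the input. We do not improve their running time. We show that under $S$, k-median and k-means with unrestricted centroids return the DBSCAN hierarchy itself.

### 6.3 Spectral Clustering

Schubert et al. [19] express DBSCAN spectrally through a graph built for one given ε. The recursive result in [3] rests on Balakrishnan et al. [2].

Mixtures of ball-averaging operators and their spectra are due to Bendikov et al. [4]. Our $S$ is a finite instance, and the eigenspace computation in Theorem 4.2(2) is their observation. Fact 5.1 belongs to the theory of ultrametric wavelets [13, 17]. Theorem 5.3(1) is an immediate consequence of it, and is close to Morán Ledezma's detectability threshold for one-level graphons [17].

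Little et al. [15, Theorem 5.5] give sufficient conditions for normalized spectral clustering on ultrametrics. Their conditions depend on the number and balance of the clusters, and can be milder than ours for balanced clusters. Theorem 5.3(2) depends on neither and is tight up to a constant factor. Ling and Strohmer [14] and Boedihardjo et al. [5] give sufficient certificates that one given cut is optimal. Theorem 5.2 characterizes exactness of the spectral relaxation for all $K$.

## 7 CONCLUSION

With anchored border points and singleton noise, DBSCAN is the common optimum of five objectives and the output of k-way spectral clustering, at every radius. The equivalence uses the ultrametric for k-center and its balanced similarity for the other methods. The DBSCAN-distance cannot replace the former. For the unnormalized Laplacian, entrywise kernels can replace the latter only at a superexponentially small margin in the worst case. We leave open the best constant in Theorem 5.3(2), and the corresponding threshold for k-means rounding.

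## A PROOF OF THEOREM 5.3(2)

Put $\omega=f(0)\ge a$ and $\eta=nb/a\le1/10$. For a point $p$ in a part $C\in P_t$, the degree satisfies
$$\omega\le d_p\le|C|\omega+nb\le(1+\eta)|C|\omega.\tag{3}$$

Write the first $K$ orthonormal eigenvectors of $D^{-1/2}LD^{-1/2}$ as $D^{1/2}x^1,\dots,D^{1/2}x^K$, with eigenvalues $\theta_1\le\dots\le\theta_K$. Then $Lx^i=\theta_iDx^i$. The embedded point $p$ has the direction of $F(p)=(x^1_p,\dots,x^K_p)$. We write $\bar x_C$ and $\bar F_C$ for degree-weighted means over $C$.

**The eigenvalues are small.** For $y\in V_t$, only edges between parts contribute to $y^\top Ly$. Hence
$$y^\top Ly\le b\sum_{\{p,q\}}(y_p-y_q)^2\le nb\|y\|^2\le\frac{\eta a}{\omega}\,y^\top Dy.$$
Since $\dim V_t=K$, the Courant–Fischer theorem gives $\theta_K\le\eta a/\omega$.

**Rows in one part are nearly parallel.** Fix $x=x^i$ and a part $C$. Let $p$ maximize and $p'$ minimize $x$ on $C$, and put $M=\max_C|x|$. Ultrametricity gives $W_{pq}=W_{p'q}$ for $q\notin C$. Therefore
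$$\begin{aligned}(Lx)_p-(Lx)_{p'}&=\sum_{q\in C}\bigl[W_{pq}(x_p-x_q)+W_{p'q}(x_q-x_{p'})\bigr]+\sum_{q\notin C}W_{pq}(x_p-x_{p'})\\&\ge a|C|(x_p-x_{p'}).\end{aligned}$$
The left side equals $\theta_i(d_px_p-d_{p'}x_{p'})$, which by (3) is at most $2\eta(1+\eta)a|C|M$. So $x_p-x_{p'}\le0.22M$.

It follows that $|\bar x_C|\ge0.78M$, and that $|x_q-\bar x_C|\le0.29|\bar x_C|$ for all $q\in C$. Squaring and summing over the $K$ eigenvectors gives
$$\|F(q)-\bar F_C\|\le0.29\,\|\bar F_C\|\qquad(q\in C).\tag{4}$$

**Mean rows are nearly orthogonal.** Let $x=\sum_ic_ix^i$ with $\|c\|=1$. Then $x^\top Dx=1$ and $x^\top Lx\le\eta a/\omega$. Let $\tilde x_C$ be the unweighted mean of $x$ over $C$. The weighted mean minimizes the weighted squared deviation, so (3) gives
$$\sum_{p\in C}d_p(x_p-\bar x_C)^2\le(1+\eta)\omega|C|\sum_{p\in C}(x_p-\tilde x_C)^2=(1+\eta)\omega\sum_{\{p,q\}\subseteq C}(x_p-x_q)^2.$$
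Weights inside parts are at least $a$. Summed over $C$, the right side is thus at most $(1+\eta)(\omega/a)\,x^\top Lx\le0.11$. Consequently
$$0.89\le\sum_C\mathrm{vol}(C)\,\bar x_C^2\le1.$$

The middle term is $\|Hc\|^2$, where $H$ is the $K\times K$ matrix with rows $\sqrt{\mathrm{vol}(C)}\,\bar F_C$. Since $H$ is square, the eigenvalues of $HH^\top$ also lie in $[0.89,1]$. Its diagonal entries are therefore at least $0.89$, and its other entries are at most $0.11$ in absolute value. So the vectors $\bar F_C$ are nonzero, and their pairwise angles are at least $\arccos(0.11/0.89)>82^\circ$.

**Rounding.** By (4), each $F(q)$ is nonzero and makes an angle of at most $\arcsin0.29<17^\circ$ with the mean row of its part. Angles within a part are thus below $34^\circ$, and angles between parts exceed $48^\circ$. After row normalization, every distance within a part is smaller than every distance between parts. Farthest-first traversal therefore picks one center in each part, and nearest-center assignment returns $P_t$. □

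## B PROOF OF THEOREM 5.4

By Fact 5.1, a kernel is faithful exactly when $\lambda(X)>0$ and $\lambda(v)>\lambda(v')$ whenever $h(v)<h(v')$.

**A faithful kernel.** List the nodes as $v_1=X,v_2,\dots,v_N$ by decreasing height, breaking ties by increasing size. Here $N\le n-1$. Put $s_i=|v_i|$ and $f(v_1)=1$. If $v_{i+1}$ has the same height as $v_i$, put $f(v_{i+1})=f(v_i)$. Otherwise put
$$f(v_{i+1})=4f(v_i)\max\{1,s_i/s_{i+1}\}.$$
These values extend to a kernel.

Let $g(v)=|v|f(v)$. Along the list, $g$ is non-decreasing, and it grows by a factor of at least 4 whenever the height changes. Also
$$g(v_{i+1})\le4g(v_i)\max\{1,s_{i+1}/s_i\}.\tag{5}$$

The two forms of Eq. (1) give
$$g(v)\le\lambda(v)\le\sum_{w\supseteq v}g(w)\le\tfrac43g(v).$$
So $h(v)<h(v')$ implies $\lambda(v)\ge4g(v')\ge3\lambda(v')$. The kernel is therefore faithful. Each gap in the definition of the margin is at least $\lambda(X)=g(v_1)$, and $\lambda_n\le\frac43g(v_N)$.

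The sequence $\ln s_i$ starts at its maximum, $\ln n$. Its upward steps therefore total no more than its downward steps. Each step has size at most $\ln n$, so the upward steps total at most $\frac{N-1}2\ln n$. By (5), $g(v_N)\le(4\sqrt n)^{N-1}g(v_1)$. Hence
$$\gamma\ge\tfrac34(4\sqrt n)^{-(n-2)}\ge(4\sqrt n)^{-n}.$$

**A hard ultrametric.** For large $n$, put
$$s=\lceil\ln n\rceil,\qquad j=\Bigl\lfloor\frac{n-n/s}{2s+1}\Bigr\rfloor,\qquad R=js,\qquad \ell=n-j(2s+1)\ge n/s.$$

The root has $j+1$ children. One is the top of a chain of nodes $Z_1\subset\dots\subset Z_R$ with $|Z_i|=\ell+i$. Each of the other $j$ is the top of a chain of nodes of sizes $2,3,\dots,s+1$. This uses $\ell+R+j(s+1)=n$ points.

List the nodes of the small chains as $Y_1,\dots,Y_R$, chain by chain and from the bottom up. Choose heights with
$$h(Y_1)<h(Z_1)<h(Y_2)<h(Z_2)<\dots<h(Y_R)<h(Z_R)<h(X).$$

Let $f$ be faithful, and put $\varphi(v)=f(v)-f(X)\ge0$. The second form of Eq. (1) gives
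$$\lambda(Y_i)-\lambda(X)\le(s+1)\varphi(Y_i),\qquad\lambda(Z_i)-\lambda(X)\ge\ell\,\varphi(Z_i).$$
Faithfulness requires $\lambda(Y_i)>\lambda(Z_i)$. So $\varphi(Y_i)\ge\rho\,\varphi(Z_i)$, where $\rho=\ell/(s+1)$. Monotonicity of $f$ gives $\varphi(Z_i)\ge\varphi(Y_{i+1})$. Chaining these inequalities yields
$$\lambda_n\ge\lambda(Y_1)\ge\varphi(Y_1)\ge\rho^R\varphi(Z_R).$$

The gap at level $h(Z_R)$ is $\lambda(Z_R)-\lambda(X)=|Z_R|\,\varphi(Z_R)$. It is positive and at most $n\varphi(Z_R)$. Hence $\gamma\le n\rho^{-R}$. Since $\rho=n^{1-o(1)}$ and $R=(1/2-o(1))n$, we obtain $\gamma\le n^{-(1/2-o(1))n}$. □
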